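# A Two-Token Proof of Depth-Efficiency in Self-Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levine, Wies, Sharir, Bata and Shashua (2020) showed that the separation rank of a wide, unnormalized self-attention network grows double-exponentially with depth. We give a short proof of their theorem. With a skew-symmetric score matrix, one layer turns two tokens into the scalars $t$ and $-t$, where $t$ is a bilinear form in the tokens. Each later layer cubes these scalars, and the multinomial theorem gives the rank. The resulting lower bound is stronger than the original one in both depth regimes, and does not depend on the number of heads. The upper bound for wide networks follows from two short inductions. We also show that the remaining bound in that paper, the upper bound for deep networks, is false as stated. It holds for at most four tokens and has counterexamples for six or more. We prove a replacement.

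## 1 Introduction

A network architecture is called depth-efficient when adding layers yields functions that a shallower network can match only at a much larger width. Results of this kind are known for fully-connected and convolutional networks (Eldan and Shamir, 2016; Cohen et al., 2016). Levine et al. (2020) studied the question for self-attention with the softmax and activations removed. Their measure is the separation rank, which counts the products needed to decouple two halves of the input. For depth $L$ and width $d$, their main result (their Theorem 1) shows that this rank is double-exponential in $L$ when $L<\log_3 d$. Their Theorem 2 treats $L>\log_3 d$.

The framework was later applied to embedding bottlenecks (Wies et al., 2021), to pretraining (Levine et al., 2022) and to graph networks (see Razin, 2024). We know of no proof of the original theorems other than the original one. Its lower bound uses a block-structured assignment of complex weights, and follows template vectors through the network to find a Hadamard power inside a grid tensor. It then shows that this power has full rank by isolating a leading term of its determinant with a vector rearrangement inequality. None of these steps is needed below.

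### 1.1 Overview of the argument and results

The lower bound rests on three observations.

1. Heads that share a value map act as a single head with an *arbitrary* score matrix. This removes the heads from the problem.
2. If the score matrix is skew-symmetric, no token attends to itself, and two tokens give each other opposite scores $\pm t$. One layer can write these scores into a single coordinate.
3. On the scalar tokens $\pm t$, self-attention can act by cubing. The network then outputs $t^{3^{L-1}}$, whose multinomial expansion is already a shortest separated representation.

The two theorems of Levine et al. consist of four inequalities, restated in section 3. Their status is as follows, with $N$ the number of tokens.

| Regime | Lower bound | Upper bound |
|---|---|---|
| $L<\log_3 d$ (their Theorem 1) | proved and strengthened | proved |
| $L>\log_3 d$ (their Theorem 2) | proved and strengthened | proved for $N\le4$; **refuted** for $N\ge6$ and replaced |

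Several ingredients are borrowed. The choice of a power of an inner product as the target is due to Levine et al. So are the expansion in Lemma 1 and the count behind the first upper bound, which we only reorganize as an induction. Henry et al. (2025) give a related closed form for a single head, and skew-symmetric score matrices occur there as an exceptional case for identifiability. Passing from one weight assignment to almost all through a determinant follows Cohen et al. (2016) and Sharir et al. (2016). The rank of the polynomial kernel is classical; see, for example, Damm and Dietrich (2022). The description of a head by two matrix products follows Elhage et al. (2021), and the summation of low-rank linear heads also appears in Zhang et al. (2025). We prove every lemma that we use.

## 2 The analyzed self-attention network

The network has $L$ layers, width $d$, and $H$ heads of dimension $d_a=d/H\in\mathbb N$. Each layer has its own weights $W^{K,h},W^{Q,h},W^{V,h}\in\mathbb R^{d_a\times d}$ and $W^{O,h}\in\mathbb R^{d\times d_a}$. Given tokens $x^1,\dots,x^N\in\mathbb R^d$, its output at position $i$ is

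$$\sum_{j=1}^N\sum_{h=1}^H\langle W^{Q,h}x^i,\,W^{K,h}x^j\rangle\,W^{O,h}W^{V,h}x^j .$$

Let $X\in\mathbb R^{d\times N}$ have the tokens as columns. Then the layer is

$$X\longmapsto\sum_{h=1}^H P_h\,XX^\top M_h\,X,\qquad P_h=W^{O,h}W^{V,h},\quad M_h=(W^{K,h})^\top W^{Q,h}.\tag{1}$$

Both $P_h$ and $M_h$ have rank at most $d_a$. A zero token stays zero and has no effect on the other tokens.

We write $\Theta$ for the weights of all layers. Fix a position $i$ and a coordinate $p$, and let $y=y^\Theta(x^1,\dots,x^N)$ be the $p$th coordinate of the final output at position $i$.

## 3 The separation rank and the bounds in question

Let $N\ge2$ be even, and fix any partition $(A,B)$ of the positions into halves. The *separation rank* $\operatorname{sep}(y)$ (Beylkin and Mohlenkamp, 2002) is the least $R$ for which

$$y=\sum_{\nu=1}^R f_\nu(x^j:j\in A)\;g_\nu(x^j:j\in B)$$

with real-valued functions $f_\nu,g_\nu$. The definition is symmetric, so we assume $i\in A$.

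Levine et al. assert the following for Lebesgue-almost every $\Theta$. If $L<\log_3 d$, then

$$\log_3\operatorname{sep}(y)\ \ge\ 3^{L-2}\big(\log_3(d-H)-L+2-\log_32\big),\tag{L1}$$

$$\log_3\operatorname{sep}(y)\ \le\ \tfrac{3^L-1}{2}\log_3(d+H).\tag{U1}$$

If $L>\log_3 d$, then

$$\log_3\operatorname{sep}(y)\ \ge\ \tfrac12dL-L\big(\tfrac H2+1\big)-d\big(1+\tfrac12\log_3\tfrac{d-H}2\big),\tag{L2}$$

$$\log_3\operatorname{sep}(y)\ \le\ (2d+1)L-2d\log_3\tfrac{d}{2\sqrt{2e}}+\log_3d.\tag{U2}$$

The logarithms in (L1) and (L2) require $H<d$, which we assume whenever we refer to these two bounds.

## 4 How depth affects the separation rank

### 4.1 Depth-efficiency

One statement, valid at every depth, contains the first three inequalities.

**Theorem 1.** *Let $L\ge1$ and $d\ge2$. Put $k=3^{L-1}$, $r=2\lfloor d/2\rfloor$ and $C=(3^L-1)/2$. Then*

$$\binom{r+k-1}{k}\ \le\ \operatorname{sep}(y)\ \le\ (d+H)^{C},$$

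*where the lower bound holds for almost every $\Theta$ and the upper bound for every $\Theta$.*

*Proof outline.* The lower bound consists of the three observations in section 1.1 (appendices B.1 and B.2). For the upper bound, the output is a sum of $H^C$ terms, each of which applies $XX^\top$ to a vector $C$ times. Each application multiplies the number of separated summands by at most $d_a+1$ (appendices A.1 and A.2).

For comparison, the original proof yields the same binomial coefficient with $(d-H)/2$ in place of $r$ and $3^{L-2}$ in place of $k$. Appendix C checks the constants in the following corollary.

**Corollary 1.** *Inequalities (L1), (U1) and (L2) hold as stated. Moreover, let $d>3^L$. For almost every $\Theta$, a network of depth $L'$ and width $d'$ that computes $y$, after any token-wise embedding of the inputs, must satisfy $\log_3(2d')\ge2\cdot3^{L-L'-1}$.*

### 4.2 The limits of depth-efficiency

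The double-exponential growth does stop, but the resulting bound involves the number of tokens.

**Theorem 2.** *Put $E=\frac d2\min\{N,d+1\}$. For every $\Theta$,*

$$\operatorname{sep}(y)\le\binom{3^L-1+E}{E}\le3^{LE}.$$

*Proof outline.* Count the monomials in the entries of the $B$-tokens, or in the entries of $\sum_{j\in B}x^j(x^j)^\top$ (appendix A.3).

The next theorem shows that $E$ cannot be replaced by a constant multiple of $d$. It plays no part in the proof of Theorem 1.

**Theorem 3.** *Let $m\ge1$ be an integer with $2m\le\min\{N,d_a\}$ and $2m<d$. Put $\ell=\lceil\log_3m\rceil$ and $D=m(d-2m)$. If $L\ge\ell+2$, then for almost every $\Theta$,*

$$\log_3\operatorname{sep}(y)\ \ge\ (D-1)\,(L-\ell-2-\log_3D).$$

*Proof outline.* With $m$ tokens on each side, the first $\ell+2$ layers compute, to leading order, a bilinear form of rank $D$. The remaining layers cube it (appendix B.3).

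**Corollary 2.**

*(a) Inequality (U2) holds for $N\le4$.*

*(b) Fix $N\ge6$, $d\ge21$ and $d_a\ge6$. For all sufficiently large $L$, inequality (U2) fails for almost every $\Theta$.*

*(c) If $d\ge4$, $d_a\ge2$ and $L\ge6\log_3d$, then for almost every $\Theta$,*

$$\tfrac1{64}\,L\,d\min\{N,d_a\}\ \le\ \log_3\operatorname{sep}(y)\ \le\ L\,d\min\{N,d\}.$$

The failure occurs at ordinary sizes. Take the dimensions of BERT-large: $L=24$, $d=1024$, $H=16$, $N=512$. With $m=27$ we have $\ell=3$ and $D=26190<3^{10}$. Theorem 3 gives $\log_3\operatorname{sep}(y)\ge26189\cdot9=235701$, whereas the right side of (U2) is less than $2049\cdot24=49176$.

The error in the original argument (its appendix A.3) is a regrouping step. Products of entries of $S=XX^\top$ are treated as the same function whenever each coordinate index occurs in them equally often. This would identify $S_{11}S_{22}$ with $S_{12}^2$, which differ once there are two tokens.

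## 5 Discussion

Depth-efficiency in this model needs only two nonzero tokens and, after the first layer, a single coordinate. The width supplies the rank of one bilinear form, and the depth supplies its exponent.

Although (U2) is false, the qualitative conclusion that Levine et al. drew from it survives. Theorem 2 gives $\log_3\operatorname{sep}(y)\le Ld^2$. Let $L'$ be the least integer with $3^{L'-1}>Ld^2$. By Theorem 1, almost every network of depth $L'$ and width above $3^{L'}$ has a larger separation rank. Thus depth $O(\log(Ld))$ and width $O(Ld^2)$ suffice to surpass any network of depth $L$ and width $d$ in this measure.

For a bounded number of heads, Corollary 2(c) gives the order of $\log\operatorname{sep}(y)$ at large depth as $Ld\min\{N,d\}$. We leave open the exact dependence on $H$ when $N>d_a$.

## References

- G. Beylkin and M. J. Mohlenkamp. Numerical operator calculus in higher dimensions. *PNAS* 99, 2002.
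- N. Cohen, O. Sharir and A. Shashua. On the expressive power of deep learning: A tensor analysis. *COLT*, 2016.
- T. Damm and N. Dietrich. Hadamard powers and kernel perceptrons. arXiv:2207.08853, 2022.
- R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- N. Elhage et al. A mathematical framework for transformer circuits. *Transformer Circuits Thread*, 2021.
- N. W. Henry, G. L. Marchetti and K. Kohn. Geometry of lightning self-attention: Identifiability and dimension. *ICLR*, 2025. arXiv:2408.17221.
- Y. Levine, N. Wies, O. Sharir, H. Bata and A. Shashua. The depth-to-width interplay in self-attention. arXiv:2006.12467, 2020. Conference version: Limits to depth efficiencies of self-attention, *NeurIPS*, 2020.
- Y. Levine, N. Wies, D. Jannai, D. Navon, Y. Hoshen and A. Shashua. The inductive bias of in-context learning: Rethinking pretraining example design. *ICLR*, 2022. arXiv:2110.04541.
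- N. Razin. Understanding deep learning via notions of rank. arXiv:2408.02111, 2024.
- O. Sharir, R. Tamari, N. Cohen and A. Shashua. Tractable generative convolutional arithmetic circuits. Preprint, 2016.
- N. Wies, Y. Levine, D. Jannai and A. Shashua. Which Transformer architecture fits my data? A vocabulary bottleneck in self-attention. *ICML*, 2021. arXiv:2105.03928.
- Y. Zhang, A. K. Singh, P. E. Latham and A. Saxe. Training dynamics of in-context learning in linear attention. *ICML*, 2025.

## A Upper bounds

### A.1 The form of the network function

Let $X$ be the network input. Write $S=XX^\top=S_A+S_B$, where $S_A=\sum_{j\in A}x^j(x^j)^\top$ and $S_B$ is defined likewise. A *word of length $c$* is a product $W_0SW_1S\cdots SW_c$ in which the $W$'s are constant matrices of rank at most $d_a$.

**Lemma 1.** *The output of $L$ layers is $TX$, where $T$ is a sum of $H^C$ words of length $C=(3^L-1)/2$.*

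*Proof.* For $L=1$ this is eq. (1). One more layer maps $TX$ to $\big(\sum_hP_h\,T\,S\,T^\top M_h\,T\big)X$. Since $S$ is symmetric, the transpose of a word is a word. Merging adjacent constant matrices cannot raise their rank. So the bracket expands into $H^{3C+1}$ words of length $3C+1=(3^{L+1}-1)/2$. ∎

### A.2 The upper bound of Theorem 1

Call a vector-valued function *split* if it equals $g\,\mathbf f$, where the vector $\mathbf f$ depends only on one side of the partition and the scalar $g$ only on the other. The token $x^i$ is split.

Let $g\,\mathbf f$ be split, say with $\mathbf f$ depending on $A$ (the other case is symmetric). For a constant matrix $W=\sum_{s=1}^{d_a}a_sb_s^\top$,

$$SW(g\,\mathbf f)=g\cdot(S_AW\mathbf f)+\sum_{s=1}^{d_a}(b_s^\top\mathbf f)\cdot(g\,S_Ba_s)$$

is a sum of $d_a+1$ split functions. Applying this $C$ times in each word of Lemma 1 writes $Tx^i$ as a sum of $H^C(d_a+1)^C=(d+H)^C$ split functions. The $p$th coordinate of each is a function of $A$ times a function of $B$. ∎

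### A.3 Proof of Theorem 2

By Lemma 1, $y$ is a polynomial of degree at most $C$ in the $d(d+1)/2$ distinct entries of $S_B$, with coefficients depending only on $A$. Hence it is also a polynomial of degree at most $2C$ in the $dN/2$ entries of the $B$-tokens. Use whichever list of variables is shorter; it has $E$ members. Each monomial gives one separated summand, and there are at most $\binom{2C+E}{E}\le(2C+1)^E=3^{LE}$ monomials. ∎

## B Lower bounds

### B.1 Preliminaries

An *$R$-minor* of a function $F(a,b)$ is a determinant $\det[F(a_s,b_t)]_{s,t=1}^R$. For $F=y$, the arguments $a$ and $b$ are the tokens in $A$ and in $B$.

**Lemma 2.** *If $y^\Theta$ has a nonzero $R$-minor for one $\Theta$, then $\operatorname{sep}(y^\Theta)\ge R$ for almost every $\Theta$.*

*Proof.* Keep the points $a_s,b_t$ fixed. The minor is then a nonzero polynomial in $\Theta$, so it vanishes only on a null set. It does vanish whenever $\operatorname{sep}(y^\Theta)<R$, because its matrix is then a sum of fewer than $R$ matrices of rank at most one. ∎

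**Lemma 3.** *Let $J\in\mathbb R^{r\times r}$ be invertible and $R=\binom{r+k-1}{k}$. Then $\langle Ju,v\rangle^k$ has a nonzero $R$-minor at points satisfying $u_1=v_1=1$.*

*Proof.* By the multinomial theorem,

$$\langle Ju,v\rangle^k=\sum_{|\alpha|=k}f_\alpha(u)\,g_\alpha(v),\qquad f_\alpha(u)=\tbinom{k}{\alpha}(Ju)^\alpha,\quad g_\alpha(v)=v^\alpha .$$

Each of the families $(f_\alpha)$ and $(g_\alpha)$ consists of $R$ linearly independent forms of degree $k$. By homogeneity they remain independent on the hyperplane where the first coordinate is $1$. So this hyperplane contains points $u^s,v^t$ for which the $R\times R$ matrices $[f_\alpha(u^s)]_{s,\alpha}$ and $[g_\alpha(v^t)]_{\alpha,t}$ are invertible. Their product is $[\langle Ju^s,v^t\rangle^k]_{s,t}$. ∎

**Lemma 4.** *For any $P,M\in\mathbb R^{d\times d}$ with $\operatorname{rank}P\le d_a$, the map $X\mapsto PXX^\top MX$ is a layer. We denote it by $[P,M]$.*

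*Proof.* Factor $P=W^OW^V$ and use these factors in every head. Let $W^{K,h}$ be the $h$th block of $d_a$ rows of the identity matrix, and let $W^{Q,h}=W^{K,h}M$. Then $P_h=P$ and $\sum_hM_h=M$ in eq. (1). ∎

### B.2 The lower bound of Theorem 1

Let $J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}\in\mathbb R^{r\times r}$, and take $u,v\in\mathbb R^r$ with $u_1=v_1=1$. If $d$ is odd, pad $J,u,v$ with zeros. Place $u$ at position $i$, place $v$ at one position of $B$, and set all other tokens to zero. Put $t=\langle Ju,v\rangle$.

Take $[e_pe_1^\top,J]$ as the first layer. It maps a token $x$ to $\big(\langle Jx,u\rangle+\langle Jx,v\rangle\big)e_p$. Since $J$ is skew-symmetric,

$$u\mapsto t\,e_p,\qquad v\mapsto-t\,e_p .$$

Take $[\tfrac12e_pe_p^\top,I]$ for every later layer. On the tokens $\pm t\,e_p$ we have $XX^\top=2t^2e_pe_p^\top$, so this layer maps them to $\pm t^3e_p$. After $L-1$ such layers,

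$$y=\langle Ju,v\rangle^{k},\qquad k=3^{L-1}.$$

Lemma 3 gives a nonzero minor of size $\binom{r+k-1}{k}$, and Lemma 2 completes the proof. ∎

### B.3 Proof of Theorem 3

Put $q=3^\ell\ge m$ and $\kappa=3^{L-\ell-2}$. Let $\Lambda=\operatorname{diag}(1,2,\dots,m)$, and let $\mathbf 1\in\mathbb R^m$ be the all-ones vector. Define

$$\Delta=\begin{pmatrix}\Lambda&0\\0&\Lambda^{-1}\end{pmatrix},\qquad b=\begin{pmatrix}\mathbf 1\\0\end{pmatrix},\qquad c=\begin{pmatrix}0\\ \Lambda^{2q-1}\mathbf 1\end{pmatrix}.$$

Identify $\mathbb R^{2m}$ with the first $2m$ coordinates of $\mathbb R^d$. The projection $\Pi$ onto these coordinates has rank $2m\le d_a$.

Use $m$ positions of $A$, starting with $i$, followed by $m$ positions of $B$. Set all other tokens to zero. On the chosen positions take the input

$$X=\begin{pmatrix}I_{2m}\\ \varepsilon Z\end{pmatrix},\qquad Z=(U\ \ V),\qquad U,V\in\mathbb R^{(d-2m)\times m}.$$

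For fixed $\varepsilon$, the $A$-tokens depend only on $U$ and the $B$-tokens only on $V$. Choose the layers as follows.

1. The layer $[\Pi,\operatorname{diag}(\Delta,I)]$ outputs the symmetric matrix $G=\Delta+\varepsilon^2Z^\top Z$.
2. Each of $\ell$ layers $[\Pi,I]$ cubes the current symmetric matrix, giving $G^q$.
3. The layer $[e_pb^\top,ce_1^\top]$ outputs $e_p\,f\,w^\top$, where $f=b^\top G^{2q}c$ and $w=G^qe_1$.
4. Each of the remaining $L-\ell-2$ layers is $[e_pe_p^\top,I]$, which maps $e_pz^\top$ to $\|z\|^2e_pz^\top$.

Therefore $y=f^\kappa\,\|w\|^{\kappa-1}w_1$.

Now let $\varepsilon\to0$. Then $w\to\Delta^qe_1=e_1$. Since $b^\top\Delta^{2q}c=0$,

$$\varepsilon^{-2}f\ \longrightarrow\ \sum_{s=0}^{2q-1}\big\langle Z\Delta^sb,\ Z\Delta^{2q-1-s}c\big\rangle=\sum_{s=0}^{2q-1}\big\langle U\Lambda^s\mathbf 1,\ V\Lambda^s\mathbf 1\big\rangle=\langle U\Gamma,V\rangle .$$

Here $\Gamma=\sum_{s=0}^{2q-1}(\Lambda^s\mathbf 1)(\Lambda^s\mathbf 1)^\top$, and the last inner product is the entrywise one. The vectors $\Lambda^s\mathbf 1$ with $s<m$ form an invertible Vandermonde matrix, so $\Gamma$ is positive definite. Thus $U\mapsto U\Gamma$ is an invertible linear map of $\mathbb R^D$.

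We have shown that $\varepsilon^{-2\kappa}y\to\langle U\Gamma,V\rangle^\kappa$ pointwise. By Lemma 3, the limit has a nonzero minor of size $R=\binom{D+\kappa-1}{D-1}$. The corresponding minor of $y$ is therefore nonzero for some small $\varepsilon>0$. Lemma 2 gives $\operatorname{sep}(y)\ge R\ge(\kappa/D)^{D-1}$ for almost every $\Theta$. ∎

## C Proofs of the corollaries

We use the standard estimates $(a/b)^b\le\binom ab\le(ea/b)^b$.

### C.1 Corollary 1

Inequality (U1) is the logarithm of the upper bound in Theorem 1.

For (L1), suppose $d>3^L=3k$. Then $\rho:=r/k\ge(d-1)/k\ge3$. Theorem 1 gives

$$\operatorname{sep}(y)\ge\rho^k\ge\big(\tfrac32\rho\big)^{k/3}\ge\Big(\frac{d-H}{2\cdot3^{L-2}}\Big)^{3^{L-2}},$$

which is (L1).

In particular, $\operatorname{sep}(y)\ge3^k$ in this regime. A token-wise embedding cannot increase the separation rank, and a network of width $d'$ has at most $d'$ heads. So a network of depth $L'$ and width $d'$ computing $y$ satisfies $3^k\le(2d')^{3^{L'}/2}$. This is the stated width requirement.

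For (L2), put $n=(d-H)/2$ and $s=\lfloor d/2\rfloor\le r-1$. Since $H$ is a proper divisor of $d$, we have $d/4\le n\le s\le d/2$. Theorem 1 gives $\operatorname{sep}(y)\ge\binom{k+s}{s}\ge(1+k/s)^s\ge(k/s)^n$. As $1\le3s\le9n$,

$$\log_3\operatorname{sep}(y)\ \ge\ nL-n\log_3(3s)\ \ge\ nL-\tfrac d2\log_3(9n).$$

The last expression equals the right side of (L2) plus $L$. ∎

### C.2 Corollary 2

(a) If $N\le4$, then $E\le2d$. For $d<3^L$, Theorem 2 gives

$$\operatorname{sep}(y)\le\binom{3^L+2d}{2d}\le\Big(\frac{3e}{2}\cdot\frac{3^L}{d}\Big)^{2d}.$$

Since $3e/2<2\sqrt{2e}$, this implies (U2).

(b) Take $m=3$ in Theorem 3. The lower bound is affine in $L$ with slope $3d-19$. For $d\ge21$ this exceeds the slope $2d+1$ of (U2).

(c) The upper bound follows from Theorem 2. For the lower bound take $m=\lfloor\frac12\min\{N,d_a,d/2\}\rfloor\ge1$. Then $\frac18\min\{N,d_a\}\le m\le d/4$ and $2\le md/2\le D\le d^2/8$. It follows that $D-1\ge md/4$ and

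$$\ell+2+\log_3D\le3+\log_3(d^3/32)\le3\log_3d\le L/2 .$$

Theorem 3 now gives $\log_3\operatorname{sep}(y)\ge mdL/8\ge\frac1{64}Ld\min\{N,d_a\}$. ∎
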